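# Unambiguous Parallel Translation along Geodesics on Compact Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lipschitz conditions and moduli of continuity for 1–forms are often written with a symbol $\tau_{xy}$, which stands for the parallel translation along an unspecified geodesic from $x$ to $y$. We ask on which compact manifolds this symbol has only one value when all geodesics, minimal or not, are admitted.

§1 gives three forms of the question. §2 studies geodesics which return near their initial point. §3 excludes, by K–theory, the Zoll manifolds of projective type. §4 proves a splitting theorem. §5 treats distant pairs of points.

The main theorems hold in every dimension, without curvature assumptions. On a compact $C^\infty$ manifold, $\tau_{xy}$ is unambiguous for all sufficiently close pairs if and only if the manifold is the Riemannian product of a flat torus and of Zoll homotopy spheres with trivial translation around their geodesics. On a compact manifold with real analytic metric, it is unambiguous for a dense set of pairs exactly on the products of a flat torus and round spheres, and for all pairs exactly on flat tori.

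**Mathematics Subject Classification:** 53C22, 53C24, 53C29, 55N15

**Key words:** parallel translation, geodesics, holonomy, Zoll manifolds, reverse modulus of continuity.

## 1 Parallel translation between two points

All Riemannian manifolds below are connected, complete, without boundary and of class $C^\infty$. A geodesic need not be minimal, and it may be constant. We write:

1) $\gamma_u(t)=\exp_x(tu)$, for $u\in T_xM$;

2) $\tau_\gamma$ for the parallel translation along a curve $\gamma$;

3) $B(x,r)$ for the open ball of the Riemannian distance $d$.

In his study of descent methods, Udrişte [13, Theorem 2.4 and Definition 3.1] bases both the majoration principle and the reverse modulus of continuity on a comparison between $d(x,y)$ and the number

$$\| df(x)-\tau_{xy}^{-1}df(y)\|. \tag{1}$$

Here $\tau_{xy}=\tau_\gamma$ for some geodesic $\gamma$ from $x$ to $y$. A descent step need not follow a minimal geodesic, so it is natural to admit all geodesics. The choice can then matter even for close points.

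**Example.** On the round projective plane, the translation around a closed geodesic of least period reverses the normal vector. If this geodesic is orthogonal to $\operatorname{grad}f(x)$, then (1) equals $2\|df(x)\|$, although $y=x$.

Call the pair $(x,y)$ *unambiguous* if $\tau_\gamma$ is the same for all geodesics $\gamma$ from $x$ to $y$. We consider the propositions

(2) there is $r>0$ such that every pair with $d(x,y)<r$ is unambiguous;

(3) the unambiguous pairs are dense in $M\times M$;

(4) every pair is unambiguous.

The values of $df$ at two distinct points can be prescribed freely, and a geodesic loop is a limit of geodesics with distinct ends. Thus (2) says exactly that (1) is well defined near the diagonal for every smooth $f$.

**1.1. Definition.** A compact Riemannian manifold of dimension at least two is called *Zoll* if all its unit speed geodesics are simple closed curves with the same least period $L$. It is called *untwisted* if, in addition, the translation along each geodesic of length $L$ is the identity.

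For compact $M$, we prove in §4 that (2) characterizes the products of a flat torus and untwisted Zoll homotopy spheres. If the metric is also real analytic, we prove in §5 that (3) makes these spheres round and that (4) removes them.

It is classical that a manifold is flat if translation is independent of *all paths*. Absolute parallelisms compatible with the geodesics were classified by Cartan, Schouten and Wolf [15], but they generally belong to connections with torsion. Other conditions on the geodesics between two points are studied in [8], and holonomy along closed orbits of Anosov flows is studied in [4]. I know of no earlier classification under (2), (3) or (4). The closest results are the Bott–Samelson theorem and the wiedersehen theorem [3], [16], and both enter the proofs. The device of moving two points with parallel velocities, used in §2, is familiar from couplings of Brownian motions; compare [6].

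## 2 Geodesics returning near their initial point

In this section $N$ has dimension at least two and injectivity radius at least $r>0$, and all its pairs with $d(x,y)<r$ are unambiguous. On these pairs $\tau_{xy}$ is smooth, since it can be computed along the minimal geodesic. Put

$$\mathcal O_x=\{u\in T_xN\mid d(x,\exp_xu)<r\},\qquad \mathcal O=\bigcup_x\mathcal O_x .$$

The open set $\mathcal O$ contains the short vectors, and also the long vectors whose geodesics return near their initial point.

Given a piecewise smooth curve $c:[0,1]\to N$, consider the equation

$$\dot y(t)=\tau_{c(t)y(t)}\,\dot c(t). \tag{5}$$

By the first variation formula, $d(c(t),y(t))$ is constant along its solutions. Hence $y(0)\mapsto y(1)$ is a diffeomorphism

$$F_c:B(c(0),r)\to B(c(1),r)$$

which preserves the distance to the center. The next lemma shows that long geodesics follow this motion, even when their ends are conjugate.

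**2.1. Lemma.** *There are maps $T_c:\mathcal O_{c(0)}\to\mathcal O_{c(1)}$, depending smoothly on the parameters in a smooth family of curves, such that*

*1) $\exp(T_cu)=F_c(\exp u)$ and $\|T_cu\|=\|u\|$;*

*2) concatenation and reversal of curves correspond to composition and inversion of the maps.*

*Moreover, the differential of $F_c$ at $c(0)$ is $\tau_c$.*

**Proof.** Let $u\in\mathcal O_x$, $y=\exp_xu$ and $\tau=\tau_{xy}$. The hypothesis gives $\dot\gamma_u(1)=\tau u$. Differentiating this identity on $\mathcal O$, we obtain

$$K'(1)=\tau K'(0)+\big(\nabla_{(K(0),K(1))}\tau\big)u$$

for every Jacobi field $K$ along $\gamma_u$. For $\xi\in T_xN$, define $A=A(u,\xi)\in T_xN$ and $B\in T_yN$ by

$$\big\langle(\nabla_{(\eta,\zeta)}\tau)u,\tau\xi\big\rangle=\langle\eta,A\rangle+\langle\zeta,B\rangle,\qquad \forall\,\eta\in T_xN,\ \zeta\in T_yN.$$

Then

$$\langle K'(1),\tau\xi\rangle-\langle K(1),B\rangle=\langle K'(0),\xi\rangle+\langle K(0),A\rangle . \tag{6}$$

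Let $J$ be the Jacobi field with $J(0)=\xi$ and $J'(0)=-A$. The right side of (6) is the constant Wronskian $\langle K',J\rangle-\langle K,J'\rangle$. Since $K(1)$ and $K'(1)$ are arbitrary, it follows that

$$J(1)=\tau\xi. \tag{7}$$

The choice $K(t)=(1-t)\dot\gamma_u(t)$ in (6) also gives $\langle u,A\rangle=0$.

Now solve along $c$ the smooth equation

$$\frac{Du}{dt}=-A(u,\dot c). \tag{8}$$

The norm of $u(t)$ is constant, and $\exp u(t)$ solves (5) by (7). So $u(t)$ stays in a compact subset of $\mathcal O$ and exists on $[0,1]$. The map $T_c:u(0)\mapsto u(1)$ satisfies 1). It satisfies 2) because $A$ is linear in $\xi$.

Finally, $\nabla\tau$ vanishes on the diagonal, because $\tau$ is parallel when either point leaves the other along a geodesic. Therefore $A(u,\xi)=O(\|u\|^2)$ near $u=0$, and the linearization of (8) at zero is the equation of parallel translation. ∎

**2.2. Lemma.** *If the restricted holonomy group of $N$ is transitive on the unit sphere, then there is $r_1\in(0,r)$ with the following properties:*

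*1) if $\gamma$ is a unit speed geodesic and $\rho=d(\gamma(0),\gamma(t))<r_1$, then $\dot\gamma(t-\rho)=\dot\gamma(0)$ or $\dot\gamma(t+\rho)=\dot\gamma(0)$ in $TN$;*

*2) if an isometry $\psi\ne\mathrm{id}$ satisfies $d\psi_x=\tau_{x\psi(x)}$ whenever $d(x,\psi(x))<r$, then $d(x,\psi(x))\ge r_1$ for all $x$.*

**Proof.** Fix $x$. Take a path $\sigma$ from $x$ to a point $z$, and a parametrized surface whose coordinate vectors at $z$ are $\xi,\eta$. Let $c_s$ be the loop which follows $\sigma$, goes around the coordinate rectangle with sides $\epsilon$ and $s$, and returns along $\sigma$.

The loop $c_0$ retraces itself, so $T_{c_0}$ and $F_{c_0}$ are identities. The vector field

$$Y=\partial_sF_{c_s}\big|_{s=0}$$

on $B(x,r)$ vanishes at $x$ and is tangent to the spheres centered at $x$. By Lemma 2.1, its linear part is the element

$$\partial_s\tau_{c_s}\big|_{s=0}=\pm\,\epsilon\,\tau_\sigma^{-1}R(\xi,\eta)\tau_\sigma+O(\epsilon^2)$$

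of the holonomy algebra. By the Ambrose–Singer theorem [7], the operators $\tau_\sigma^{-1}R(\xi,\eta)\tau_\sigma$ span this algebra. Taking $\epsilon$ small, we get finitely many fields $Y_j$ whose linear parts span it.

By transitivity and compactness of the unit sphere, there is $r_1$ such that the $Y_j$ span every tangent space of every sphere with center $x$ and radius in $(0,r_1)$. The same $r_1$ serves at all centers. Indeed, conjugating the loops by a path $c$ transforms the fields by $F_c$, which preserves the radii.

Let $u\in\mathcal O_x$ and $y=\exp_xu$. The geodesics with initial vectors $T_{c_s}u$ have constant length and end at $F_{c_s}(y)$. The Gauss lemma gives

$$\langle\dot\gamma_u(1),Y_j(y)\rangle=0 .$$

Hence a geodesic from $x$ which ends in $B(x,r_1)\setminus\{x\}$ is radial at its end.

We prove 1). The case $\rho=0$ follows from $\tau_{xx}=\mathrm{id}$. For $\rho>0$, let $\beta$ be the unit speed minimal geodesic from $\gamma(0)$ to $\gamma(t)$. We have shown that $\dot\gamma(t)=\pm\dot\beta(\rho)$. The two geodesics give the same translation, so $\dot\gamma(0)=\pm\dot\beta(0)$ with the same sign. Thus $\dot\gamma(t)=\dot\gamma(\pm\rho)$, and 1) follows.

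We prove 2). Suppose $d(x,\psi(x))<r_1$. For any curve $c$ starting at $x$, the curve $\psi\circ c$ solves (5) as long as its distance to $c$ is less than $r$. This distance is then constant, so (5) holds throughout. Hence $F_c$ fixes $\psi(x)$ for every loop $c$ at $x$, and all the $Y_j$ vanish at $\psi(x)$. This forces $\psi(x)=x$. Then $d\psi_x=\mathrm{id}$, and so $\psi=\mathrm{id}$. ∎

**2.3. Theorem.** *If, in addition to the assumptions of this section,*

*1) $N$ is compact,*

*2) its restricted holonomy group is transitive on the unit sphere,*

*then $N$ is an untwisted Zoll manifold.*

**Proof.** Let $v$ be a unit vector. By compactness, two of the points $\gamma_v(2jr_1)$, $j=0,1,\dots$, are at distance less than $r_1$. By Lemma 2.2, $\gamma_v$ is periodic. The case $\rho=0$ of the same lemma shows that it is simple. Let $L(v)\ge 2r$ be its least period.

A limit of periods is a period, so $L$ is lower semicontinuous. If $v'$ is near $v$, then $d(\gamma_{v'}(0),\gamma_{v'}(L(v)))$ is small, and Lemma 2.2 gives a period of $\gamma_{v'}$ near $L(v)$. So $L$ is continuous.

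The implicit function theorem, applied to $\langle\exp_x^{-1}\gamma_v(t),v\rangle=0$, shows that $L$ is smooth. A smooth family of closed geodesics has constant length, so $L$ is constant. The translation around each geodesic is $\tau_{xx}=\mathrm{id}$. ∎

## 3 Topology of untwisted Zoll manifolds

On a Zoll manifold, all normal Jacobi fields are periodic with period $L$. Thus the Dirichlet index form of $\gamma_v|_{[0,L]}$ has constant nullity, and its index $k$ does not depend on $v$.

**3.1. Bott–Samelson Theorem** [3, Chapter 7]. *If $Z$ is a simply connected Zoll manifold of dimension $n$, then*

$$H^*(Z;\mathbb Z)=\mathbb Z[z]/(z^{m+1}),\qquad \deg z=k+1,\qquad n=m(k+1).$$

If $m=1$, then $Z$ is a homotopy sphere and $k=n-1$. If $m\ge2$, then $k+1$ is even, since $z^2$ has infinite order. In that case $n$ is even and $k+1\le n/2$.

Suppose from now on that $Z$ is also untwisted. The geodesics $\gamma_v$ and $\gamma_{-v}$ reach the same point at time $L/2$, with the same translation. Hence $\exp_x$, restricted to the closed ball of radius $L/2$, induces a continuous map

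$$\Theta:\mathbb{RP}^n\to Z,$$

and radial translation trivializes $\Theta^*TZ$. The geodesics are simple, so $x$ has only one preimage, near which $\Theta$ is a diffeomorphism. Therefore $\Theta$ has degree one modulo 2.

**3.2. Lemma.** *If $Z$ is simply connected and untwisted and $m\ge2$, then $n=6$ and $m=3$.*

**Proof.** From $\Theta^*w_n(Z)=0$ we get $w_n(Z)=0$. So the Euler characteristic $m+1$ is even, and $m\ge3$ is odd. As $k+1$ is even, it is enough to prove $n\le8$.

Let $P=\mathbb{RP}^{n-1}$ be the space of lines in $T_xZ$, and let $\lambda$ be its tautological line bundle. Consider the operator $X\mapsto -X''-R(X,\dot\gamma_v)\dot\gamma_v$ on normal fields along $\gamma_v|_{[0,L]}$ which vanish at both ends. Denote by $E_v$ the sum of its negative eigenspaces and by $\mathcal N_v$ its kernel.

These spaces have constant dimensions $k$ and $n-1$. Reversal of the geodesic identifies the spaces for $v$ and $-v$, so they form bundles $E$ and $\mathcal N$ over $P$. The initial derivative of a field in $\mathcal N$ changes sign under reversal. Therefore $\mathcal N\cong\lambda^\perp\otimes\lambda$, and its class in $KO(P)$ is $n\lambda-1$.

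Let $Q$ be the bundle with fibers $\dot\gamma_v(L/2)^\perp$. Since $Z$ is untwisted, parallel translation gives $Q\cong\lambda^\perp$, with class $n-\lambda$.

For a field $X$, let $\widetilde X$ equal $X$ on $[0,L/2]$ and $-X$ on $(L/2,L]$. This operation changes sign under reversal. Using the $L^2$ projection onto $E$, we get a bundle map

$$E\oplus\mathcal N\to Q\oplus(E\otimes\lambda),\qquad X\mapsto\big(X(L/2),\ \mathrm{pr}_E\widetilde X\big). \tag{9}$$

We claim that it is injective. Let $X$ be in its kernel. Then $\widetilde X$ is continuous, and the index form satisfies $I(\widetilde X,\widetilde X)=I(X,X)\le0$. On the other hand, $\widetilde X\perp E$ gives $I(\widetilde X,\widetilde X)\ge0$. Both values are therefore zero, and both $X$ and $\widetilde X$ are Jacobi fields. They agree on one half of the geodesic and are opposite on the other, so $X=0$.

The ranks in (9) are equal, so (9) is an isomorphism. With $\mu=\lambda-1$, it gives

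$$(n+1)\mu=E\mu\quad\text{in }KO(P).$$

By [1, Theorem 7.4], $\widetilde{KO}(P)$ is cyclic of order $2^\phi$, with generator $\mu$. Here $\phi$ is the number of integers in $[1,n-1]$ congruent to $0,1,2$ or $4$ modulo 8; in particular, $\phi\ge(n-2)/2$. Write $E=k+j\mu$ with $j\ge0$. Since $\mu^2=-2\mu$, we obtain

$$2^\phi\ \text{ divides }\ n+1-k+2j. \tag{10}$$

Choose $s$ with $2^{s-1}<n\le2^s$, and let $j_0\in[0,2^s)$ be the residue of $j$ modulo $2^s$. In $H^*(P;\mathbb Z_2)=\mathbb Z_2[a]/(a^n)$ we have $w(E)=(1+a)^{j_0}$. If $j_0\ge2^{s-1}$, then $w_{2^{s-1}}(E)\neq0$, which is impossible because $k<n/2\le2^{s-1}$. Thus $j_0<n$. Then $w_{j_0}(E)\ne0$, and so $j_0\le k$.

It follows that $0<n+1-k+2j_0\le3n/2$. By (10), this integer is divisible by the smaller of $2^\phi$ and $2^{s+1}$. Since $2^{s+1}\ge2n$, we conclude that

$$2^{(n-2)/2}\le2^\phi\le 3n/2 .$$

This fails for every even $n\ge10$. ∎

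In the remaining case $Z$ has the cohomology of $\mathbb{CP}^3$. To exclude it, we let $x$ vary and use spinors.

**3.3. Theorem.** *A simply connected untwisted Zoll manifold is a homotopy sphere.*

**Proof.** Otherwise $H^*(Z;\mathbb Z)=\mathbb Z[z]/(z^4)$ with $\deg z=2$. Since $Sq^2(z^2)=0$ modulo 2, the Wu formula shows that $Z$ is spin. Let $H$ be the complex line bundle with $c_1(H)=z$, and put $q=H-1$. The Atiyah–Hirzebruch spectral sequence gives

$$K^0(Z)=\mathbb Z[q]/(q^4),\qquad K^1(Z)=0 .$$

In dimension six, the Chern characters of the two half–spin bundles $S^+,S^-$ are $4+\frac12p_1\pm\frac12e$, where $e$ is the Euler class [9]. Here $e=\pm4z^3$. Since $\mathrm{ch}(q^2)=z^2+z^3$, there are integers $\alpha,\beta$ with

$$S^+=4+\alpha q^2+\beta q^3,\qquad S^-\equiv4+\alpha q^2 \pmod{q^3},$$

$$p_1=2\alpha z^2,\qquad \alpha+\beta=\pm2 .$$

The index of the Dirac operator twisted by $H$ is the integer

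$$\int_Z(1-p_1/24)\,\mathrm{ch}(H)=\pm\frac{2-\alpha}{12}.$$

Consequently

$$\alpha\equiv2,\qquad\beta\equiv0\pmod4. \tag{11}$$

Let $\mathbf P$ be the bundle of real lines in $TZ$, and let $\lambda$ now denote its complexified tautological bundle. The unit tangent bundle $UZ$ is a simply connected double cover of $\mathbf P$. Define $\pi_0,\pi_1:\mathbf P\to Z$ by

$$\pi_0[v]=\gamma_v(0),\qquad\pi_1[v]=\gamma_v(L/2).$$

Since $Z$ is untwisted, parallel translation identifies the oriented Euclidean bundles $\pi_0^*TZ$ and $\pi_1^*TZ$. Their spin structures differ by a real line bundle, which is either trivial or tautological. Hence

$$\pi_1^*S^+\cong\pi_0^*S^+\quad\text{or}\quad\pi_1^*S^+\cong\lambda\otimes\pi_0^*S^+. \tag{12}$$

On $UZ$ the two maps are homotopic, through the geodesic flow. So $\pi_1^*z-\pi_0^*z$ is a torsion class. Its restriction to a fiber $\mathbb{RP}^5$ is the restriction of $\Theta^*z$. This is nonzero modulo 2, because $\Theta^*z^3\ne0$ modulo 2. The torsion subgroup of $H^2(\mathbf P;\mathbb Z)$ has order two and is generated by $c_1(\lambda)$. Therefore

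$$\pi_1^*H\cong\lambda\otimes\pi_0^*H. \tag{13}$$

Next we compute $K^0(\mathbf P)=K^0_{\mathbb Z_2}(UZ)$. The action of $-1$ on $TZ$ lifts to a central involution in $\mathrm{Spin}^c(6)$, namely $\pm i\,e_1\cdots e_6$. With the appropriate sign, it acts by $+1$ on $S^+$ and by $-1$ on $S^-$. The Thom isomorphism for equivariant $\mathrm{Spin}^c$ bundles [2] thus applies, with Euler class $S^+-\lambda S^-$. As $K^1(Z)=0$, the Gysin sequence gives

$$K^0(\mathbf P)=K^0(Z)[\lambda]\big/\big(\lambda^2-1,\ S^+-\lambda S^-\big),$$

where $K^0(Z)$ acts through $\pi_0^*$. Setting $\lambda=-1$ defines a ring homomorphism from $K^0(\mathbf P)$ to

$$\Lambda=\mathbb Z[q]/(q^3,\ 8+2\alpha q^2).$$

The additive relations among $1,q,q^2$ in $\Lambda$ are generated by $8+2\alpha q^2$, $8q$ and $8q^2$. By (11),

$$8=4q^2\ne0,\qquad16=0\qquad\text{in }\Lambda .$$

The two right sides in (12) have the same image, since $4+\alpha q^2=-(4+\alpha q^2)$ in $\Lambda$. By (13), $\pi_1^*q$ has image $-2-q$. Using (11) again, we find that the left side in (12) has image

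$$4+\alpha(2+q)^2-\beta(2+q)^3=12+\alpha q^2 .$$

The difference of the images is $8\ne0$, a contradiction. ∎

## 4 Splitting principle for close pairs

We shall use twice the following theorem of Green, Berger, Kazdan, Weinstein and Yang.

**4.1. Wiedersehen Theorem** [3, Appendices D and E], [16]. *Let $\dim N\ge2$ and $\ell>0$. If, for every $x\in N$, all geodesics of length $\ell$ from $x$ are minimal and have a common end, then $N$ is a round sphere.*

**4.2. Theorem (Splitting principle).** *A compact $C^\infty$ Riemannian manifold $M$ satisfies the proposition (2) if and only if it is isometric to a product*

$$T^l\times Z_1\times\dots\times Z_p,\qquad l,p\ge0, \tag{14}$$

*where*

*1) $T^l$ is a flat torus,*

*2) each $Z_i$ is a homotopy sphere with an untwisted Zoll metric.*

**Proof.** Let $Z$ be an untwisted Zoll manifold with injectivity radius $\iota$. Its geodesics are simple, so by compactness there is $r>0$ such that $d(\gamma(0),\gamma(t))\ge r$ for all unit speed geodesics and all $t\in[\iota,L-\iota]$. A geodesic whose ends are closer than $r$ therefore differs from the minimal one by full turns, in one sense or the other. So $Z$ satisfies (2). Flat tori satisfy (2), and this proposition passes to products. This proves sufficiency.

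Conversely, suppose that (2) holds, with $r$ less than the injectivity radius. Write the de Rham decomposition [7] of the universal cover as

$$\widetilde M=\mathbb R^l\times N_1\times\dots\times N_p,$$

where the $N_i$ are irreducible and nonflat. Let $\Gamma$ be the deck group.

Every geodesic loop in $M$ has trivial translation. Hence, for $\psi\in\Gamma$, the differential $d\psi_x$ is the translation along any geodesic from $x$ to $\psi(x)$. It preserves each de Rham distribution and is the identity on the Euclidean one. Thus $\psi$ is a product of isometries of the factors, and it acts on $\mathbb R^l$ as a translation.

Let $\Gamma_i$ be the group induced on $N_i$. The quotient space $N_i/\Gamma_i$ is compact, being a continuous image of $M$. We claim that, for $\psi\in\Gamma_i$ and any geodesic $\gamma$ in $N_i$ from $x$ to $y$,

$$d(\psi(x),y)<r\quad\Longrightarrow\quad\tau_\gamma=\tau_{\psi(x)y}\circ d\psi_x, \tag{15}$$

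where $\tau_{\psi(x)y}$ is taken along the minimal geodesic. Indeed, choose a deck transformation which induces $\psi$. In every other factor choose a geodesic from some point to its image under this transformation. Together with $\gamma$, these form a geodesic in $\widetilde M$ whose projection to $M$ has ends closer than $r$. Applying (2) to the projection gives (15).

In particular, $N_i$ satisfies the assumptions of §2. By the Berger–Simons theorem [11], either its holonomy group is transitive on the unit sphere, or it is a symmetric space of rank at least two. We exclude the second possibility first.

*Symmetric spaces of noncompact type.* By (15) and the first variation formula, the displacement $d(x,\psi(x))$ of each $\psi\in\Gamma_i$ is constant. On a simply connected manifold of nonpositive curvature without Euclidean factor, the only isometry of bounded displacement is the identity [14]. Thus $\Gamma_i$ is trivial, contrary to the compactness of $N_i/\Gamma_i$.

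*Symmetric spaces of compact type.* An irreducible root system of rank at least two contains roots $\alpha,\beta$ which are neither orthogonal nor proportional. Choose such restricted roots with $\|\beta\|\le\|\alpha\|$. Then $2\langle\beta,\alpha\rangle/\|\alpha\|^2=\pm1$.

The vector $X=2\pi\alpha^\sharp/\|\alpha\|^2$ belongs to the unit lattice [5, Chapter VII, Theorem 8.5], so $\gamma_X|_{[0,1]}$ is a loop. The translation along it is the differential of the transvection $\exp X$. On the tangent root space of $\beta$, this is multiplication by $\cos\beta(X)=-1$. This contradicts (15) for $\psi=\mathrm{id}$.

*Transitive holonomy.* By (15) and Lemma 2.2, every nontrivial element of $\Gamma_i$ moves every point by at least $r_1$. Hence $N_i/\Gamma_i$ is a compact Riemannian manifold. It satisfies (2) by (15). By Theorem 2.3, it is an untwisted Zoll manifold, with some period $L$.

Suppose that $\Gamma_i$ is nontrivial. The geodesic loops of length $L$ at a point of the quotient form a connected family, so they represent a single homotopy class. Every nontrivial class contains a geodesic loop, and this loop is an iterate of one of them. So the single class is nontrivial.

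Consequently all geodesics of length $L$ from $x\in N_i$ end at one point $\psi(x)$, where $\psi\in\Gamma_i\setminus\{\mathrm{id}\}$. By continuity, $\psi$ does not depend on $x$. These geodesics are minimal, since the quotient has no shorter nonconstant geodesic loop. By Theorem 4.1, $N_i$ is a round sphere, and $\psi$ is its antipodal map. In the ambient Euclidean space, translation along half a great circle fixes the vectors normal to the circle, while $d\psi$ reverses them. This contradicts (15).

Thus every $\Gamma_i$ is trivial, and $\Gamma$ is a lattice in $\mathbb R^l$. Each $N_i$ is a simply connected untwisted Zoll manifold, and so a homotopy sphere by Theorem 3.3. ∎

**Example.** The factors in (14) need not be round, in any dimension $n\ge2$. Take a Zoll metric of revolution on $S^n$ [3, Chapter 4]. Each geodesic lies in a totally geodesic two–sphere, which is the fixed set of a subgroup $O(n-2)$. The translation around the geodesic is trivial on the tangent plane of this oriented surface. On the normal space, translation around any loop in the surface commutes with $O(n-2)$, so it is $\pm\mathrm{id}$. The sign is $+$, because the loop contracts in the surface. So the metric is untwisted.

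**Remark.** On the manifolds (14), the number (1) tends to zero with $d(x,y)$, uniformly over all geodesics, for every $C^1$ function $f$. Hence the reverse modulus of continuity of [13], whenever it is defined, is a forcing function there for any choice of geodesics.

## 5 Influence of distant pairs for analytic metrics

Call the geodesic $\gamma_u|_{[0,1]}$ *regular* if $\exp_x$ is nonsingular at $u$. A regular geodesic belongs to a smooth family of geodesics parametrized by their two ends.

**5.1. Lemma.** *If a compact manifold satisfies (3), then any two regular geodesics with the same ends give the same translation, and the proposition (2) holds.*

**Proof.** The translations along the two families agree for a dense set of ends, and hence for all nearby ends.

Let $\gamma$ be any geodesic whose ends are closer than the injectivity radius. The minimal geodesic between them is regular. Conjugate times are isolated, so $\gamma$ is a limit of its regular initial segments. We apply the first assertion to these segments and pass to the limit. ∎

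**5.2. Theorem.** *A compact manifold with real analytic metric satisfies the proposition (3) if and only if it is isometric to a product (14) in which every $Z_i$ is a round sphere. The radii of the spheres are arbitrary.*

**Proof.** On such a product, every pair with no antipodal spherical components is unambiguous. These pairs are dense.

Conversely, suppose that (3) holds. Lemma 5.1 and Theorem 4.2 give the decomposition (14). Let $Z$ be one of the factors $Z_i$, and let $n=\dim Z$. Its metric is analytic. A regular geodesic of $Z$ is regular in the product, so two regular geodesics of $Z$ with the same ends give the same translation.

Let $\mathcal G\subset TZ$ be the dense open set of nonzero vectors with regular geodesics. The map $u\mapsto(\gamma_u(0),\gamma_u(1))$ is a local diffeomorphism from $\mathcal G$ to $Z\times Z$. Define a distribution $\mathcal D$ on $\mathcal G$ by pulling back the spaces

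$$\{(\xi,\tau_{\gamma_u}\xi)\mid\xi\in T_{\gamma_u(0)}Z\}.$$

This distribution is analytic. By the first variation formula, it is tangent to the level sets of $\|u\|$.

For $0<\|u\|<r_1$, the curves tangent to $\mathcal D$ correspond to the solutions of (5). The base point can be moved arbitrarily, and the fields $Y_j$ of Lemma 2.2 span the tangent spaces of the small spheres. Hence the orbit of such a vector $u$ has dimension $2n-1$. For an analytic distribution, the tangent space of an orbit is spanned by its vector fields and their iterated brackets [10], [12]. These therefore span a hyperplane at every short nonzero vector.

Let $V$ be a connected analytic coordinate domain in $Z$. By Cramer's rule, $\mathcal D$ is spanned over $V$ by vector fields which, after multiplication by the Jacobian of the exponential map, extend analytically to all of $TV$. Some exterior product of $2n-1$ of these fields and their brackets is not identically zero. Since $TV$ is connected, this product is nonzero on a dense set. Thus $\mathcal D$ and its brackets span a hyperplane on a dense subset of $\mathcal G$.

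Now take two nonconstant regular geodesics with the same ends. Let $\ell_1,\ell_2$ be the lengths of their families, as functions of the ends. The families have the same translations. By the first variation formula, both $d\ell_1$ and $d\ell_2$ annihilate the distribution $\mathcal D$ of the first family, and hence all its brackets. So $d\ell_1$ and $d\ell_2$ are proportional on a dense set, and therefore everywhere. It follows that the two geodesics have collinear initial vectors.

Let $v\in T_xZ$ be a unit vector and let $0<t<L/2$. For a dense set of $(v,t)$, the segment $\gamma_v|_{[0,t]}$ is regular and its end is outside the cut locus of $x$. The minimal geodesic to this end is then regular too, so it is an arc of the same simple closed geodesic. This gives

$$d(x,\gamma_v(t))=t .$$

By continuity, every geodesic is minimal up to length $L/2$.

In particular, there is no conjugate time in $(0,L/2)$. There is none in $(L/2,L)$ either, because a normal Jacobi field which vanishes at $0$ also vanishes at $L$. Since $Z$ is a homotopy sphere, the index is $k=n-1$. By the Morse index theorem, $L/2$ is a conjugate time of multiplicity $n-1$. Hence $v\mapsto\gamma_v(L/2)$ is constant on each unit tangent sphere, and Theorem 4.1 shows that $Z$ is round. ∎

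**5.3. Corollary.** *A compact manifold with real analytic metric satisfies the proposition (4) if and only if it is a flat torus.*

**Proof.** On a flat torus, translation is independent of the path. Conversely, (4) implies (3), so Theorem 5.2 applies. Antipodal points of a round sphere of dimension at least two form an ambiguous pair, and hence no spherical factor can occur. ∎

**Remark.** Analyticity was used only to pass from short to long geodesics in the proof of Theorem 5.2. For $C^\infty$ metrics, (3) and (4) still imply the decomposition (14). I do not know whether its spherical factors must then be round.
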